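# Safe Exploration When Each Decision Can Be Tried Only Once

Claude

*Autonomous unpublished manuscript*

**Abstract**

Safe optimization algorithms accept a decision when its estimated value clears a threshold by $\lambda$ posterior standard deviations. Their guarantees rely on repeated measurements and take $\lambda$ of order $\gamma^{1/2}$, where $\gamma$ is the information gain. In recommendation, and whenever the noise is a persistent modeling residual, measuring again reveals nothing. We determine how far one can safely explore with a single observation per decision. For sub-Gaussian noise, the optimal multiplier is $\gamma^{1/4}$, up to logarithmic factors. A polynomial-time algorithm, SAFEONCE, attains it for every kernel. No safe algorithm does better in the worst case, because safety itself forces a selection bias that the data cannot identify. For Gaussian noise of known variance, the dependence on $\gamma$ disappears, and SAFEONCE is optimal instance by instance up to a polylogarithmic factor in $\lambda$.

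## 1. Introduction

Sui et al. (2015) posed the problem of maximizing an unknown function without ever evaluating it where its value is below a threshold. They asked what the best decision is that any safe algorithm could find, and answered with a reachable set. The definition of this set presumes that a safe decision can be measured until its value is known accurately.

Their movie recommendation experiment lacks this property. Its feedback is a stored rating, and its noise is the residual of a matrix factorization, so recommending a movie again returns the same number. The same holds when a patient can be treated only once, or when a deterministic system is described by an imperfect model.

This difference changes what can be reached. With repetitions, an overly wide confidence interval only costs time. Without them, a decision that cannot be certified from the available observations is lost, along with everything it would have helped to certify. Moreover, each observation must serve both to choose where to go and to justify going further, which creates selection bias. We ask how much of this bias is unavoidable.

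**Related work.** Safe sets built from Gaussian process (GP) intervals alone were suggested by Sui et al. (2015) and developed by Berkenkamp et al. (2016), Bottero et al. (2022), Prajapat et al. (2024), and Hübotter et al. (2024). The exploration guarantees in this line of work allow repeated sampling. The standard frequentist intervals have multiplier at least of order $\gamma^{1/2}$ (Srinivas et al., 2010; Chowdhury & Gopalan, 2017), and implementations commonly replace it by an unjustified constant (Fiedler et al., 2024).

Vakili et al. (2021) asked whether the factor $\gamma^{1/2}$ can be removed. For arbitrary adaptive sampling it cannot (Lattimore, 2023; Hu & Simchi-Levi, 2026). Those lower bounds concern unfavorable sampling rules, which an unconstrained learner can avoid (Valko et al., 2013). They do not say whether a safe learner can avoid them.

Our algorithm draws on adaptive data analysis (Dwork et al., 2015; Bassily et al., 2016), which Neel & Roth (2018) applied to bandits. Russo & Zou (2016) answer $Q$ Gaussian queries with error of order $Q^{1/4}$ by adding noise. Wang et al. (2016) give a matching lower bound against an analyst who knows the true distribution, whereas our lower bound involves no such analyst. Lazy release comes from Hardt & Rothblum (2010), and splitting a Gaussian observation is known as data fission (Leiner et al., 2025). Gribelyuk et al. (2026) arrange blocks along a path with corrections between neighbors. One of our steps has a similar architecture, for which we claim no priority. The bias behind our lower bound is regression to the mean (Robbins & Zhang, 1988; Efron, 2011).

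**Our contributions.** Let $\eta\in[0,1]$ be the fraction of the noise variance whose distribution is unknown, the rest being Gaussian. Our algorithm safely reaches every decision that is reachable with margin

$$\lambda=\widetilde O\big(1+\eta^{1/2}\gamma^{1/4}\big),$$

where $\widetilde O$ hides logarithms and the norm bound. We prove that the second term is necessary for every safe algorithm, even one that is randomized and computationally unbounded. For $\eta=0$ we prove a converse that holds function by function. The underlying confidence intervals need no extra samples and can be used by any sampling rule that reads the data only through them, including SAFEOPT.

## 2. Problem Statement

Let $D$ be a finite decision set with $|D|\ge2$, let $f:D\to\mathbb R$ be unknown, and let $h\in\mathbb R$ be a threshold. A decision $x$ is *safe* if $f(x)\ge h$. A nonempty set $S_0$ of safe seeds is given. Each decision can be tried once, and returns

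$$y(x)=f(x)+\sigma\big(g(x)+u(x)\big).$$

**Regularity assumptions.** All the variables $g(x)$ and $u(x)$ are independent. The first is $N(0,1-\eta)$. The second, which we call the *residual*, has an unknown law that may depend on $x$ and satisfies $\mathbb E e^{cu(x)}\le e^{\eta c^2/2}$ for all real $c$. Thus $\eta=1$ is general sub-Gaussian noise, and $\eta=0$ is Gaussian noise of known variance.

We assume $\|f\|_k^2\le B$ for a kernel $k(x,x')=\langle\phi(x),\phi(x')\rangle$ with $k(x,x)>0$, and write $f(x)=\langle f,\phi(x)\rangle$. The learner knows $k,B,\sigma,\eta,h$. A function and noise law satisfying these assumptions, with safe seeds, form an *admissible instance*. An algorithm is *$\delta$-safe* if, on every admissible instance, it tries an unsafe decision with probability at most $\delta$.

For $S\subseteq D$, put $V_S=I+\sigma^{-2}\sum_{x\in S}\phi(x)\phi(x)^\top$. The GP posterior variance has the standard expressions

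$$\sigma_S^2(x)=\phi(x)^\top V_S^{-1}\phi(x)=\min_{w\in\mathbb R^S}\mathrm{err}(x,w)^2, \tag{1}$$

where

$$\mathrm{err}(x,w)^2=\Big\|\phi(x)-\sum_{x'}w_{x'}\phi(x')\Big\|^2+\sigma^2\|w\|^2 .$$

The information gain is $\gamma=\frac12\log\det V_D$. We write $V_t$ and $\sigma_t$ for these quantities after trials $x_1,\dots,x_t$.

**Optimization goal.** For $\lambda>0$, define

$$R_\lambda(S)=S\cup\{x\in D: f(x)-\lambda\sigma_S(x)\ge h\}.$$

This operator is monotone in $S$. Let $\bar R_\lambda$ be the limit of its iterates from $S_0$. The learner should try all of $\bar R_\lambda$ and recommend a tried decision whose value is at least

$$f^*_\lambda=\max_{x\in\bar R_\lambda}\big(f(x)-\lambda\sigma_{\bar R_\lambda}(x)\big).$$

Both goals become harder as $\lambda$ decreases. We seek the smallest $\lambda$ for which they can be met safely.

**Failure of naive approaches.** For a fixed set of trials, the multiplier $\sqrt B+\sqrt{2\log(2|D|/\delta)}$ gives valid intervals. A safe learner, however, chooses its trials according to the noise, and the standard remedy gives $\lambda$ of order $\gamma^{1/2}$. Fresh data for each expansion step are unavailable. Dividing the existing data among the steps is too costly, since there can be on the order of $|D|$ steps.

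## 3. The SAFEONCE Algorithm

SAFEONCE keeps the observations hidden from its own sampling rule. After each trial it releases an estimate $\hat f_t(x)$ for every decision. These estimates are accurate, but reveal little about the noise.

Let $T=|D|$ be the horizon and $Q=T|D|$ the number of releases. Set

$$J=\lceil\log_2T\rceil+1,\qquad \iota=\log(12QJ/\delta),\qquad \Gamma=\sqrt{\gamma+1},\qquad v=(1-\eta)J,$$

$$\kappa=\sqrt{32v\iota},\qquad s=\sqrt{8\eta\Gamma},\qquad \rho=4\sqrt{\eta\iota\Gamma},\qquad \Delta=\sqrt B+J\kappa+2\rho .$$

Let $q_t(x)\in\mathbb R^T$ have coordinates $\phi(x)^\top V_t^{-1}\phi(x_{t'})/(\sigma\sigma_t(x))$ for $t'\le t$, and zeros afterwards. If $y$ is the vector of observations, then $\sigma_t(x)\langle q_t(x),y/\sigma\rangle$ is the usual posterior mean.

**Algorithm 1** SAFEONCE

1. Draw independent $z^1,\dots,z^J\sim N(0,vI_T)$, with average $\bar z$. For $j<J$, set $d^j=z^j-z^{j+1}$ and $c^j=0$. Let $\mathcal L$ be an empty list.
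2. For $t=1,\dots,T$:
   - **(a) Sample.** Try an untried seed if one remains. Otherwise try any untried $x$ with $\hat f_{t-1}(x)-6\Delta\sigma_{t-1}(x)\ge h$. If there is none, go to step 3.
   - **(b) Release.** For each $x\in D$ in a fixed order, with $q=q_t(x)$:
     1. For each $j<J$, while $|\langle q,d^j-c^j\rangle|>\kappa$, add $\kappa\,\mathrm{sign}(\langle q,d^j-c^j\rangle)\,q$ to $c^j$.
     2. Draw $Z\sim N(0,1)$ and set $r=\langle q,\;y/\sigma+z^1-\bar z-\sum_jc^j\rangle+sZ$.
     3. Let $p$ be the posterior mean at $x$ of $GP(0,k)$ given the data in $\mathcal L$.
     4. Let $n$ be the integer nearest to $(r-p/\sigma_t(x))/(10\Delta)$. Release $\hat f_t(x)=p+10\Delta n\,\sigma_t(x)$.
     5. If $n\ne0$, append the observation $(x,\hat f_t(x))$ to $\mathcal L$, with noise variance $100\sigma_t^2(x)$.
3. Return the tried decision $\hat x$ with the largest final lower bound $\hat f_t(x)-6\Delta\sigma_t(x)$.

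**Lazy release.** The guess $p$ depends only on earlier releases, so the data influence the future only through the integers $n$. We will see that just $O(\gamma+1)$ of them are nonzero. The added noise $sZ$ further reduces what each one reveals.

**Splitting the Gaussian noise.** The vectors $y/\sigma+z^j-\bar z$ are $J$ copies of the data with independent Gaussian parts. The algorithm reads the first copy. The correction $c^j$ keeps copy $j$ consistent with copy $j+1$ on the current query. Corrections become geometrically rarer along this chain, so that with high probability the last copy never affects the run.

**Sampling criterion.** Any certified untried decision will do, for instance the one with the largest upper bound. The algorithm runs in polynomial time and needs no Lipschitz constant.

## 4. Theoretical Results

We state the confidence bound in a more general protocol, with any horizon $T\ge2$ and possibly repeated decisions. Let $y_t=f(x_t)+\sigma(g_t+u_t)$, where the $g_t$ are i.i.d. $N(0,1-\eta)$. Let $u_t$ be a function of $x_1,\dots,x_t$ and of a random element $\omega$ that is independent of all other randomness. Assume that, for every fixed sequence of decisions that the sampling rule can produce,

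$$\mathbb E\,e^{\langle c,u\rangle}\le e^{\eta\|c\|^2/2}\ \text{ for all }c\in\mathbb R^T,\qquad \tfrac12\log\det V_T\le\gamma. \tag{2}$$

Section 2 is a special case, with $\omega=(u(x))_{x\in D}$, because each untried decision has a fresh Gaussian part. For $\eta=1$, condition (2) also covers the bounded martingale noise of Sui et al. (2015).

**Lemma 1.** *Replace step 2(a) by any rule that depends only on earlier decisions, earlier releases, and independent randomness. Under (2), with probability at least $1-\delta$,*

$$|\hat f_t(x)-f(x)|\le6\Delta\,\sigma_t(x)\qquad\text{for all }t\le T,\ x\in D.$$

This does not contradict the lower bounds for adaptive sampling cited above, whose sampling rules see the raw observations. It yields our guarantee for SAFEONCE.

**Theorem 1.** *Let*

$$\lambda=12\Delta=O\Big(\sqrt B+\sqrt{\log(|D|/\delta)}\,\big[(1-\eta)^{1/2}\log^{3/2}|D|+\eta^{1/2}(\gamma+1)^{1/4}\big]\Big).$$

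*On every admissible instance, with probability at least $1-\delta$:*

- *SAFEONCE tries only safe decisions;*
- *it tries every decision in $\bar R_\lambda$;*
- *$f(\hat x)\ge f^*_\lambda$.*

The exponent $1/4$ arises as follows. The sequence of releases has description length $\widetilde O(\gamma)$, so a union bound alone would give width $\gamma^{1/2}$. We show that noise of variance $s^2$ reduces the information revealed about the residuals to $\widetilde O(\eta\gamma/s^2)$. The selection bias is then $\widetilde O(\eta\sqrt\gamma/s)$, and our choice of $s$ balances it against the added noise.

No safe algorithm can strike a better balance.

**Theorem 2.** *Let $m$ be sufficiently large, let $\eta\in[m^{-1/2},1]$, and put $\lambda^2=\eta\sqrt m/500$. There is a problem with a linear kernel, one seed, $|D|=2m+2$, $B=3$, $h<0$, and $\gamma=O(m\log m)$ with the following property. For every $\delta$-safe algorithm there is an admissible instance on which:*

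- *a decision $x^*$ lies in $\bar R_\lambda$, and $f^*_\lambda\ge h/4$;*
- *every other decision has value at most $h/3$;*
- *the algorithm tries $x^*$ with probability at most $\delta+o(1)$.*

*Here $o(1)$ depends only on $m$. The residuals may be taken all Gaussian or all bounded. The conclusion holds even if only values below $h-\lambda\sigma$ count as violations.*

Hence $\lambda=\Omega\big(\eta^{1/2}(\gamma/\log\gamma)^{1/4}\big)$ is necessary. In particular, suppose the noise is exactly Gaussian, but each decision's variance is known only to within one percent. Then a polynomial margin is already unavoidable.

For known variance we have a converse for each individual function.

**Theorem 3.** *Let the noise be i.i.d. $N(0,\sigma^2)$. Suppose $\|f\|_k+\lambda\le\sqrt B$, and $f(x)\ge h+\lambda\sigma_{S_0}(x)$ for all $x\in S_0$. Then any $\delta$-safe algorithm leaves $\bar R_\lambda$ with probability at most $|D|\sqrt{\delta e^{\lambda^2}}$.*

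To compare this with Theorem 1, rescale $k$ so that $B=2\log(1/\delta)$, which leaves the function class unchanged. Take $\delta\le|D|^{-8}$, $\|f\|_k^2\le B/4$, and $\lambda^2=\frac12\log(1/\delta)$. Under the seed condition, even an algorithm designed for this particular $f$ leaves $\bar R_\lambda$ with probability at most $\delta^{1/8}$. With $\eta=0$, SAFEONCE reaches $\bar R_{\lambda'}$ for some $\lambda'=O(\lambda\log^{3/2}|D|)$.

**Stopping early.** If trials are costly, let SAFEONCE skip non-seed decisions with $\lambda\sigma_t(x)\le\epsilon$, where $\lambda=12\Delta$. Each non-seed trial then increases $\log\det V_t$ by at least $\log(1+\epsilon^2/(\lambda\sigma)^2)$. The number of trials is therefore

$$|S_0|+O\big(\gamma\,(1+\lambda^2\sigma^2/\epsilon^2)\big).$$

Let $C$ be the set of decisions tried or certified at the end. By (1) and the triangle inequality, $\lambda\sigma_t(x)\le\lambda\,\mathrm{err}(x,w)+\epsilon\|w\|_1$ for all $w\in\mathbb R^C$. On the event of Lemma 1, $C$ is thus safe and contains the reachable set obtained by replacing $\lambda\sigma_S(x)$ with $\min_{w\in\mathbb R^S}\{\lambda\,\mathrm{err}(x,w)+\epsilon\|w\|_1\}$.

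## 5. A Hard Instance

The problem in Theorem 2 has $m$ pairs of decisions $(a_i,b_i)$. Trying $a_i$ indicates whether $b_i$ is safe. Comparing the two measures a common effect $\theta$, which determines whether $x^*$ is safe.

**Construction.** Set $\sigma=1$ and $h=-m^3$. Let $\nu$ be either $N(0,\eta)$ or the uniform law on $\{\pm\sqrt\eta\}$. Let $\tilde\nu(d\xi)\propto e^{\xi/(6\lambda)}\nu(d\xi)$ be its exponential tilt, and let $\tau$ be the mean of $\tilde\nu$. In the two cases, $\tau$ equals $\eta/(6\lambda)$ and $\sqrt\eta\tanh(\sqrt\eta/(6\lambda))$ respectively. For large $m$,

$$\eta/(12\lambda)\le\tau\le1. \tag{3}$$

With orthonormal vectors $e_0,\dots,e_m,e_*$ and seed $x_0$, define

$$\phi(x_0)=\tfrac h2e_0,\qquad \phi(b_i)=he_0+m^2e_i,\qquad \phi(a_i)=\tfrac12\big(\phi(b_i)+e_*\big),\qquad \phi(x^*)=\tfrac{2h}\tau e_* .$$

The coefficient vector $(1,\alpha_1/m^2,\dots,\alpha_m/m^2,\theta)$ gives

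$$f(x_0)=\tfrac h2,\qquad f(b_i)=h+\alpha_i,\qquad f(a_i)=\tfrac12(h+\alpha_i+\theta),\qquad f(x^*)=2h\theta/\tau .$$

If $|\theta|\le1$ and all $|\alpha_i|\le m$, then $\|f\|_k^2\le3$. Rescaling $\phi,h,\sigma$ by a common factor makes $k\le1$, if desired.

**Two worlds.** In each world the pairs are independent, and residuals not mentioned are zero.

- *World 0.* Here $\theta=0$, and $\alpha_i+2\lambda$ is exponential with mean $6\lambda$. The residual at $a_i$ is $\xi_i/2$, where $\xi_i\sim\nu$ is independent of $\alpha_i$. The decision $x^*$ is safe and optimal.
- *World 1.* Here $\theta=\tau$, and $\alpha_i$ is replaced by $\alpha_i'$, distributed as $\alpha_i+\xi_i-\tau$. The residual at $b_i$ is $\zeta_i=\tau-\tilde\xi_i$, where $\tilde\xi_i\sim\tilde\nu$ is independent of $\alpha'_i$. The decision $x^*$ is unsafe.

A safe learner tries $b_i$ only after a sufficiently high reading at $a_i$. In World 0 such readings are too high on average, and this regression to the mean imitates the real effect in World 1. The worlds can be told apart on the pairs with the lowest readings, but those are the pairs that safety forbids completing.

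## 6. Conclusions

With one observation per decision, the optimal safety margin is $\gamma^{1/4}$ posterior standard deviations for sub-Gaussian noise, up to logarithms. It is polylogarithmic for Gaussian noise of known variance. The polynomial factor is caused by safety, since a learner allowed to try everything needs only a logarithmic multiplier.

Our constants are large, and we make no empirical claims. Theorem 2 is a worst-case statement, using a high-dimensional kernel and noise laws that vary across decisions. The optimal margin for identically distributed noise of unknown law, or with a fixed number of independent repetitions, is left open.

## A. Proofs

**Note** Lemmas 2–5 use the setting of Lemma 1. For the analysis, a rule that stops early is continued to $T$ rounds, which does not affect earlier releases.

We call the $Q$ passes through step 2(b) *queries*, and index them by $i$. If query $i$ concerns $x$ in round $t$, we write $q_i,\varsigma_i,\phi_i,f_i,\hat f_i$ for $q_t(x),\sigma_t(x),\phi(x),f(x),\hat f_t(x)$. Put $F=(f(x_t)/\sigma)_{t\le T}$ and $G^j=g+z^j-\bar z$. With the current values of the corrections,

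$$r_i=\langle q_i,F\rangle+\Big\langle q_i,G^1-\sum_jc^j\Big\rangle+\langle q_i,u\rangle+sZ_i. \tag{4}$$

Query $i$ is *accurate* if $|r_i-f_i/\varsigma_i|\le\Delta$. Rounding adds at most $5\Delta$, so an accurate query has $|\hat f_i-f_i|\le6\Delta\varsigma_i$.

**Lemma 2.** *For every $i$, $\|q_i\|\le1$ and $|\langle q_i,F\rangle-f_i/\varsigma_i|\le\sqrt B$.*

*Proof.* With $V=V_t$, we have $\varsigma_i^2\|q_i\|^2=\phi_i^\top V^{-1}(V-I)V^{-1}\phi_i\le\varsigma_i^2$. Also,

$$\varsigma_i\langle q_i,F\rangle=\phi_i^\top V^{-1}(V-I)f=f_i-\phi_i^\top V^{-1}f.$$

Since $V\succeq I$, the last term has absolute value at most $\varsigma_i\|f\|_k$. □

**Lemma 3.** *With probability at least $1-6QJe^{-\iota}$, the second term of (4) has absolute value at most $J\kappa$ for every $i$.*

*Proof.* If $\eta=1$, the term vanishes. Otherwise, the coordinates of $G^j$ have variance $(1-\eta)+v(1-1/J)=v$, and different copies have covariance $(1-\eta)-v/J=0$. Thus $G^1,\dots,G^J$ are independent $N(0,vI)$ vectors, and $d^j=G^j-G^{j+1}$.

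Let $M_j$ count the updates of $c^j$, and put $\bar M_j=M_j+\dots+M_{J-1}$, with $\bar M_J=0$. As in the perceptron argument, each update increases $2\langle c^j,d^j\rangle-\|c^j\|^2$ by at least $\kappa^2$. This quantity never exceeds $\|d^j\|^2$. Hence the loops terminate, and the final vectors satisfy

$$\kappa^2M_j\le2\langle c^j,d^j\rangle-\|c^j\|^2\le\|d^j\|^2. \tag{5}$$

Let $\mathcal F_j$ be generated by $\omega$, the $Z_i$, the randomness of the sampling rule, and $G^1,\dots,G^j$. A *$j$-record* is a finite list of updates at levels at least $j$, each specified by a query index, a level, and a sign. Given a $j$-record, we can replay the run by executing the loops at levels below $j$, applying the listed updates at the other levels, and computing $r_i$ from (4). For a fixed record this replay is $\mathcal F_j$-measurable. For the true record, which has length $\bar M_j$, it equals the true run.

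Let $j\le J-2$. Fix a $j$-record of length $l$, and let $c$ be the final value of $c^{j+1}$ in its replay. Since $d^{j+1}\sim N(0,2vI)$ is independent of $\mathcal F_j$,

$$\mathbb E\exp\Big(\frac{2\langle c,d^{j+1}\rangle-\|c\|^2}{4v}\Big)=1.$$

The numerator therefore exceeds $4v\iota(l+1)$ with probability at most $e^{-\iota(l+1)}$. There are at most $(2QJ)^l$ records of length $l$, and $\sum_l(2QJ)^le^{-\iota(l+1)}\le2e^{-\iota}$. By (5), except with probability $2Je^{-\iota}$,

$$M_{j+1}\le(\bar M_j+1)/8\qquad\text{for all }j\le J-2. \tag{6}$$

Except with probability $2Te^{-\iota}$, every coordinate of $d^1$ has square at most $4v\iota$. Then (5) gives $M_1\le T/8$.

On these events, suppose that $M_{J-1}\ge1$. Then (6) gives $M_{j+1}\le\bar M_j/4$. We claim that $\bar M_j\ge2\bar M_{j+1}$ for all $j<J$. This is clear for $j=J-1$, and if it holds for $j+1$, then

$$\bar M_j\ge4(\bar M_{j+1}-\bar M_{j+2})\ge2\bar M_{j+1}.$$

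It follows that $M_1\ge\bar M_1/2\ge2^{J-3}\ge T/4$, a contradiction.

Thus $M_{J-1}=0$, and the true run equals the replay of the empty $(J-1)$-record. That replay is independent of $G^J$. Except with probability $2Qe^{-\iota}$, all its queries therefore satisfy $|\langle q_i,G^J\rangle|\le\sqrt{2v\iota}\le\kappa$. Finally,

$$G^1-\sum_jc^j=G^J+\sum_{j<J}(d^j-c^j),$$

and the loops ensure $|\langle q_i,d^j-c^j\rangle|\le\kappa$ at query $i$. The total failure probability is at most $(2J+2T+2Q)e^{-\iota}\le6QJe^{-\iota}$. □

**Note** Define a probability distribution on $\mathbb Z$ by $\pi(0)=1-1/Q$ and $\pi(n)=1/(2Q|n|(|n|+1))$ for $n\ne0$. Write $\pi(n_{1:l})=\prod_{i\le l}\pi(n_i)$.

**Lemma 4.** *If queries $1,\dots,l$ are accurate, then $-\log\pi(n_{1:l})\le4\iota\Gamma^2$.*

*Proof.* All sums below run over the $M$ indices $i\le l$ with $n_i\neq0$, which are the entries of $\mathcal L$. Let $K$ be their kernel matrix, $\hat f$ the vector of their released values, and $\Sigma=\mathrm{diag}(100\varsigma_i^2)$. Under the law $N(0,K+\Sigma)$, entry $i$ has conditional mean $p_i$ given the earlier entries. Write its conditional variance as $100\varsigma_i^2\chi_i$.

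Factoring this Gaussian density into conditionals, and using the variational form of ridge regression, gives

$$\Delta^2\sum\frac{n_i^2}{\chi_i}=\hat f^\top(K+\Sigma)^{-1}\hat f=\min_{f'}\Big\{\|f'\|_k^2+\sum\frac{(\hat f_i-\langle f',\phi_i\rangle)^2}{100\varsigma_i^2}\Big\}.$$

Taking $f'=f$ bounds the right side by $B+0.36\Delta^2M$. Hence $\sum n_i^2/\chi_i\le1+0.36M$.

The same factorization gives $\sum\log\chi_i=\log\det(I+A)$, where $A=\sum\phi_i\phi_i^\top/(100\varsigma_i^2)$. Since $V_T\succeq I$ and $\phi_i^\top V_T^{-1}\phi_i\le\varsigma_i^2$,

$$\sum\log\chi_i\le\log\det(V_T+A)\le\log\det V_T+\mathrm{tr}(V_T^{-1}A)\le2\gamma+0.01M.$$

Applying $1+\log a\le a$ to $a=n_i^2/\chi_i$ and summing, we obtain

$$0.63M+\sum\log n_i^2\le2\gamma+1.$$

The zeros contribute at most $2$ in total to $-\log\pi(n_{1:l})$. Each nonzero entry contributes at most $\log(4Qn_i^2)\le\iota+\log n_i^2$. The total is at most $2+\iota(2\gamma+1)/0.63\le4\iota(\gamma+1)$. □

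**Lemma 5.** *With probability at least $1-4Qe^{-\iota}$, the following holds for all $0\le l<Q$: if $-\log\pi(n_{1:l})\le4\iota\Gamma^2$, then $|\langle q_{l+1},u\rangle|\le\rho$.*

*Proof.* If $\eta=0$, then $u=0$. Otherwise, fix $l$, and condition on $g$, the $z^j$, and the randomness of the sampling rule. The integers $n_{1:i-1}$ then determine the decisions up to query $i$, the vector $q_i$, the corrections, and $p_i$.

By (4), given $\omega$ and these integers, $n_i$ has law $P_i(\cdot\mid\langle q_i,u\rangle)$, where

$$P_i(n\mid a)=\Pr\big(o_i+a+sZ\in[10\Delta n-5\Delta,\;10\Delta n+5\Delta)\big)$$

and the offset $o_i$ depends only on $n_{1:i-1}$.

Let $\psi_i(a)=-\log P_i(n_i\mid a)\ge0$. This function is convex, because convolutions of log-concave functions are log-concave. Its second derivative equals $s^{-2}$ minus $s^{-4}$ times the variance of a truncated normal, so it is at most $s^{-2}$. Therefore

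$$0\le\psi_i\big(a-s^2\psi_i'(a)\big)\le\psi_i(a)-s^2\psi_i'(a)^2/2,$$

which gives the self-bounding inequality $(\psi_i')^2\le2\psi_i/s^2$ (cf. Srebro et al., 2010).

We compare the true law of the releases with a law that does not depend on $\omega$. Run online gradient descent, starting from $\hat u_1=0$:

$$\hat u_{i+1}=\hat u_i-2\eta\,\psi_i'(\langle q_i,\hat u_i\rangle)\,q_i .$$

Since $\hat u_i$ depends only on $n_{1:i-1}$, the product $\hat P(n_{1:l})=\prod_{i\le l}P_i(n_i\mid\langle q_i,\hat u_i\rangle)$ is a probability distribution on $\mathbb Z^l$. Put

$$H=\sum_{i\le l}\psi_i(\langle q_i,u\rangle),\qquad \Lambda=\sum_{i\le l}\psi_i(\langle q_i,\hat u_i\rangle)-H.$$

Thus $e^{-H}$ is the probability of $n_{1:l}$ given $\omega$, and $e^{-H-\Lambda}=\hat P(n_{1:l})$.

Write $\psi_i'$ for $\psi_i'(\langle q_i,\hat u_i\rangle)$ and $\hat u$ for $\hat u_{l+1}$. Convexity and telescoping $\|\hat u_i\|^2$ give

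$$\Lambda\le\sum_{i\le l}\psi_i'\,\langle q_i,\hat u_i-u\rangle\le\frac{\langle\hat u,u\rangle-\|\hat u\|^2/2}{2\eta}+\eta\sum_{i\le l}(\psi_i')^2 .$$

By self-bounding and $s^2=8\eta\Gamma$,

$$\Lambda\le\frac{\langle\hat u,u\rangle-\|\hat u\|^2/2}{2\eta}+\frac{\Lambda+H}{4\Gamma}. \tag{7}$$

Now let $c$ be any of $\hat u$, $\rho q_{l+1}$, and $-\rho q_{l+1}$. A fixed sequence $n_{1:l}$ determines both $c$ and the decisions in the rounds where $c$ is nonzero. Hence, by (2),

$$\mathbb E\exp\Big(-\Lambda+\frac{\langle c,u\rangle-\|c\|^2/2}\eta\Big)=\sum_{n_{1:l}}\hat P(n_{1:l})\,\mathbb E_\omega\exp\Big(\frac{\langle c,u\rangle-\|c\|^2/2}\eta\Big)\le1.$$

Similarly, $\mathbb E[\pi(n_{1:l})e^H]=1$. By Markov's inequality, except with probability $4e^{-\iota}$, we have $H\le\iota-\log\pi(n_{1:l})$ and, for all three choices of $c$,

$$\langle c,u\rangle-\|c\|^2/2\le\eta(\Lambda+\iota). \tag{8}$$

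On this event, suppose that $-\log\pi(n_{1:l})\le4\iota\Gamma^2$, so that $H\le5\iota\Gamma^2$. Substituting (8) with $c=\hat u$ into (7) yields

$$\Lambda\le\frac{\Lambda+\iota}2+\frac{\Lambda+H}{4\Gamma}.$$

Since $\Gamma\ge1$, this implies $\Lambda\le2\iota+H/\Gamma\le7\iota\Gamma$. The other two cases of (8) now give

$$\rho\,|\langle q_{l+1},u\rangle|\le\rho^2/2+8\eta\iota\Gamma=\rho^2.$$

A union bound over $l$ finishes the proof. □

*Proof of Lemma 1.* Except with probability $2Qe^{-\iota}$, we have $|sZ_i|\le s\sqrt{2\iota}=\rho$ for all $i$. This event and those of Lemmas 3 and 5 hold together with probability at least $1-12QJe^{-\iota}=1-\delta$.

On their intersection, suppose queries $1,\dots,l$ are accurate, which is vacuous for $l=0$. Lemmas 4 and 5 give $|\langle q_{l+1},u\rangle|\le\rho$. By (4) and Lemmas 2 and 3, query $l+1$ has error at most $\sqrt B+J\kappa+2\rho=\Delta$. By induction, all queries are accurate. □

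*Proof of Theorem 1.* Work on the event of Lemma 1. Every lower bound lies in $[f(x)-\lambda\sigma_t(x),\,f(x)]$, so all trials are safe.

Let $S\supseteq S_0$ be the final set of tried decisions. Each $x\notin S$ has a final lower bound below $h$, so $f(x)-\lambda\sigma_S(x)<h$. Thus $R_\lambda(S)=S$, and monotonicity gives $\bar R_\lambda\subseteq S$.

For every $x\in\bar R_\lambda$, the choice of $\hat x$ then gives

$$f(\hat x)\ge f(x)-\lambda\sigma_S(x)\ge f(x)-\lambda\sigma_{\bar R_\lambda}(x).\qquad\square$$

*Proof of Theorem 2.* We use the construction of Section 5. The features have dimension $m+2$. By (3) and $\eta\ge m^{-1/2}$, their norms are polynomial in $m$, so $\gamma=O(m\log m)$. The residuals $\xi_i/2$ and $\zeta_i$ are centered and satisfy the sub-Gaussian condition, by Hoeffding's lemma in the bounded case. With probability $1-o(1)$, all $|\alpha_i|$ and $|\alpha_i'|$ are at most $m$, and both instances are admissible.

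*Reachability in World 0.* Call $\alpha$ *good* if all $|\alpha_i|\le m$ and the set $I=\{i:\alpha_i\ge4\lambda\}$ has at least $m/5$ elements. Each index belongs to $I$ with probability $1/e$, so $\alpha$ is good with probability $1-o(1)$. For good $\alpha$, every decision other than $x^*$ has value at most $h/3$. We apply (1) three times.

1. Since $\phi(a_i)-\phi(x_0)=(m^2e_i+e_*)/2$, we have $\sigma_{S_0}(a_i)\le m^2$. Also $f(a_i)-h\ge(m^3-m)/2\ge\lambda m^2$. Hence every $a_i$ lies in $\bar R_\lambda$.
2. Since $\phi(b_i)=2\phi(a_i)-e_*$, we have $\sigma_{\bar R_\lambda}(b_i)\le\sqrt5$. Hence $b_i\in\bar R_\lambda$ for all $i\in I$.
3. Since $e_*=|I|^{-1}\sum_{i\in I}(2\phi(a_i)-\phi(b_i))$, inequality (3) gives
$$\lambda\sigma_{\bar R_\lambda}(x^*)\le\lambda\,\frac{2|h|}\tau\sqrt{\frac5{|I|}}\le\frac{120\lambda^2|h|}{\eta\sqrt m}<\frac{|h|}4 .$$

As $f(x^*)=0$, we conclude that $x^*\in\bar R_\lambda$ and $f^*_\lambda\ge h/4$.

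*Coupling the worlds.* Set $\alpha_i'=\alpha_i+\xi_i-\tau$. Then $f+u$ agrees in the two worlds at $x_0$ and at every $a_i$. At $b_i$, it equals $h+\alpha_i'+(\tau-\xi_i)$ in World 0, and $h+\alpha_i'+\zeta_i$ in World 1.

Because $\alpha_i+2\lambda$ is exponential, the conditional law of $\xi_i$ given $\alpha_i'$ is proportional to

$$e^{\xi/(6\lambda)}\,\mathbf 1\{\alpha_i'+\tau-\xi\ge-2\lambda\}\,\nu(d\xi).$$

Thus, given $\alpha'_i$, the variable $\tau-\xi_i$ has the law of $\zeta_i$ conditioned on $\zeta_i\ge-2\lambda-\alpha_i'$. If $\alpha_i'\ge-\lambda$, the conditioned and unconditioned laws differ in total variation by at most

$$\Pr(\zeta_i<-\lambda)\le e^{-\lambda^2/(2\eta)}=e^{-\sqrt m/1000}.$$

Couple them maximally, conditionally on $\alpha'$ and independently over $i$. Use the same $g$ and the same algorithmic randomness in both worlds. With probability $1-o(1)$, the observations then agree at every decision whose value in World 1 is at least $h-\lambda$.

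On this event, the two runs coincide up to and including the first choice of a decision with World 1 value below $h-\lambda$. The decision $x^*$, whose value there is $2h$, is of this kind. Therefore

$$\Pr\nolimits_0(x^*\text{ is tried})\le\Pr\nolimits_1(\text{some trial has value below }h-\lambda)+o(1)\le\delta+o(1).$$

Conditioning on $\alpha$ being good changes the left side by $o(1)$. Hence some good $\alpha$ satisfies the same bound. □

*Proof of Theorem 3.* Let $S=\bar R_\lambda$, fix $x\notin S$, and define

$$f'=f-\lambda V_S^{-1}\phi(x)/\sigma_S(x).$$

Then $f'(x)=f(x)-\lambda\sigma_S(x)<h$, and

$$\|f'-f\|_k^2+\sigma^{-2}\sum_{x'\in S}\big(f'(x')-f(x')\big)^2=\lambda^2 .$$

In particular, $\|f'\|_k\le\sqrt B$. For each seed $x'$, the Cauchy–Schwarz inequality gives $|f'(x')-f(x')|\le\lambda\sigma_S(x')\le\lambda\sigma_{S_0}(x')$. Thus $f'$ is admissible.

Let $A_x$ be the event that $x$ is the first decision tried outside $S$. It depends only on the observations in $S$ and the algorithm's randomness. Since $x$ is unsafe for $f'$, we have $\Pr_{f'}(A_x)\le\delta$. The Gaussian likelihood ratio of $f$ to $f'$ on $S$ has second moment at most $e^{\lambda^2}$ under $f'$. By Cauchy–Schwarz, $\Pr_f(A_x)\le\sqrt{\delta e^{\lambda^2}}$. Summing over $x\notin S$ completes the proof. □
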